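\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}_\eps}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The price of nonlinearity]{The price of nonlinearity for inverse problems under range invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we study ill-posed problems in white noise whose operator satisfies $F(x)-F(x')=TR(x,x')(x-x')$ with $\|I-R\|\le c<1$. We ask whether such a problem can be harder than every linear problem satisfying the same condition. We find the largest possible minimax risk up to universal constants, for every $c$, every noise level and every compact, convex and quadratically convex class. For ill-posedness $p$ and regularity $s$, the ratio between the worst nonlinear and the worst linear risk is unbounded if and only if $s\le p+1/2$. Projection estimators lose a power of $1-c$, however their dimension is selected, while a block penalized estimator is optimal without knowledge of $c$ or $s$. We also give the optimal rates when $\|I-R\|$ may tend to one at small scales.
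\end{abstract}

\maketitle

\section{Introduction}

A nonlinear inverse problem is usually studied by comparison with a linear one. One assumes that the operator does not depart too much from a linear model and shows that the estimators designed for this model still work. This leaves open how much information the nonlinearity can destroy.

In this article we want to recover $x_0$ from the observation
\begin{equation}\label{model}
y=F(x_0)+\eps\dot W,
\end{equation}
where $F:X\to Y$ is a known operator between real separable Hilbert spaces and $\dot W$ is Gaussian white noise. For the regression version of this model, in which $\eps$ is of order $n^{-1/2}$, Loubes and Lude\~na \cite{LL} consider penalized estimators under the range invariance condition
\begin{equation}\label{range}
F(x)-F(x')=TR(x,x')(x-x'),\qquad \|I-R(x,x')\|\le c,
\end{equation}
where $T$ is a fixed linear operator. They ask about the price of nonlinearity and conclude that the rate of convergence is that of $T$. Their constants, however, explode as $c\to1$. Moreover \eqref{range} is satisfied by many linear operators besides $T$, so it mixes two effects: $R$ differs from the identity, and $R$ depends on the point. Our goal is to separate them. \emph{How hard can a problem satisfying \eqref{range} be, and is the hardest one linear?}

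When $F=T$ the minimax risk is well understood. Donoho, Liu and MacGibbon \cite{DLM} give it up to a constant over all quadratically convex classes, and Cavalier and Tsybakov \cite{CT} attain it adaptively over ellipsoids. When $F$ is nonlinear, rates for Tikhonov and Gauss--Newton methods are given in \cite{BHM,HP,BaHM}. Ray and Schmidt-Hieber \cite{RS} treat a pointwise nonlinearity applied after a linear operator. Koers, Szab\'o and van der Vaart \cite{KSV} and Wang \cite{Wang} obtain adaptive rates for problems governed by partial differential equations. In the deterministic case we refer to \cite{KNS} for range invariance conditions, and to Kaltenbacher \cite{K} for recent rates and applications. To our knowledge, no lower bound is available which measures the effect of $c$ or distinguishes the nonlinear members of the class \eqref{range} from the linear ones.

The closest results on the role of $c$ concern projected fixed point equations. There, the bound of Tsitsiklis and Van Roy multiplies the squared approximation error by $1/(1-c^2)$. Mou, Pananjady and Wainwright \cite{MPW}, to whom we refer for this bound, show that the factor cannot be avoided when the operator is linear but unknown. Here the operator is known, and we shall see that projection is then not optimal.

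Our main result, Theorem \ref{main}, is a formula for the worst minimax risk under \eqref{range}. For $c=0$ it reduces to the formula of \cite{DLM}. To describe its consequences, let $T$ have degree of ill-posedness $p$, let $x_0$ have regularity $s$, and set
\[
\delta=1-c,\qquad \beta=p+\tfrac12,\qquad \theta=\frac{s}{s+\beta}.
\]
The risk for $F=T$ is of order $\eps^{2\theta}$. As long as the result stays below one, it is multiplied in the worst case by the following factors, each of which is both an upper and a lower bound.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
 & $s\le p$ & $p<s<\beta$ & $s=\beta$ & $s>\beta$\\ \hline
linear $F$, best estimator & $\delta^{-(s+p)/(s+\beta)}$ & $\delta^{-2\theta}$ & $\delta^{-1}$ & $\delta^{-2\theta}$\\
any $F$, best estimator & $\delta^{-1}$ & $\delta^{-1}$ & $\delta^{-1}\sqrt{\log(e/\delta)}$ & $\delta^{-2\theta}$\\
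any $F$, best projection & $\delta^{-1-\theta}$ & $\delta^{-1-\theta}$ & $\delta^{-1-\theta}$ & $\delta^{-1-\theta}$
\end{tabular}
\end{center}
\smallskip
Thus nonlinearity has a price of its own exactly when $s\le p+1/2$. This includes the whole range $s\le p$ of the source conditions in \cite{LL}. The reason is that a nonlinear operator can replace a large, smooth component of $x_0$ by a faint pattern of signs spread over many frequencies, and this pattern can be hidden in the noise.

Several of our tools are borrowed. Functionals which are hard to estimate were built on separated subsets of a cube by Nemirovski \cite{Nem}, see also Koltchinskii and Zhilova \cite{KZ}. That two random codes give nearly the same output through a noisy channel is the soft covering principle of Wyner \cite{Wyner} and of Han and Verd\'u \cite{HV}. Our adaptive estimator combines block thresholding \cite{Cai,CT} with iterated thresholding \cite{DDD}. Like the estimators of Juditsky and Nemirovski \cite{JN}, it solves a monotone variational inequality.

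The article has four further parts. Section \ref{spres} contains the assumptions. In Section \ref{srisk} we prove the general formula and the three lines of the table. In Section \ref{sreg} we construct the adaptive estimator, show that a single differentiable operator is least favourable at all small noise levels, and treat the limiting case $c=1$. Two technical lemmas are proved in Section \ref{sapp}.

\section{Presentation of the problem}\label{spres}

\subsection{General assumptions}

We assume that $T$ is bounded and $T\phi_j=b_j\psi_j$ with $b_j>0$, where $(\phi_j)_{j\ge1}$ is an orthonormal basis of $X$ and $(\psi_j)$ is orthonormal in $Y$. We write $x_j=\ip{x}{\phi_j}$. For real $m\ge0$, let $\Pi_m$ be the projection onto $X_m=\mathrm{span}\{\phi_j:j\le m\}$. The initial guess is taken as the origin, and \eqref{range} is required on a ball centered there which contains all candidate solutions.

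Set $g(x)=x-R(x,0)x$, so that $F(x)=F(0)+T(x-g(x))$. Since $T$ is injective, $g(x)-g(x')=(I-R(x,x'))(x-x')$, and $g$ is $c$-Lipschitz. By the Kirszbraun--Valentine theorem \cite{Val}, a Lipschitz map from any subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Conversely, if $g$ is $c$-Lipschitz, then $T(I-g)$ satisfies \eqref{range} with
\[
I-R(x,x')=\frac{\ip{x-x'}{\cdot}}{\|x-x'\|^2}\,\big(g(x)-g(x')\big).
\]
A known additive constant being irrelevant, \eqref{range} is therefore equivalent to the following.
\begin{description}
\item[AF range invariance]$ $\\
$F(x)=T(x-g(x))$, where $g:X\to X$ is $c$-Lipschitz and $0\le c<1$.
\end{description}
Let $\mathcal F_c$ be the class of these operators and $\mathcal L_c$ the subclass for which $g$ is linear. Throughout, $\delta=1-c$. The sequence $Z_j=\ip{y}{\psi_j}/b_j$ is sufficient in \eqref{model}, and
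\begin{equation}\label{seq}
Z=x_0-g(x_0)+\zeta,\qquad \zeta_j=\sigma_j\xi_j,\qquad \sigma_j=\eps/b_j,
\end{equation}
with independent standard normal $\xi_j$. The solution belongs to a set $\Theta$.
\begin{description}
\item[QC class of solutions]$ $\\
$\Theta\subset X$ is compact, convex and invariant under changes of sign of the coordinates, and $\{(x_j^2)_j:x\in\Theta\}$ is convex.
\end{description}
Note that if $\tau\in\Theta$ and $|x_j|\le|\tau_j|$ for all $j$, then $x\in\Theta$. Explicit rates will be given in the following special case.
\begin{description}
\item[SC ill-posedness and source condition]$ $\\
$b_j=j^{-p}$ and $\Theta=\Theta_s=\{x:\sum_j j^{2s}x_j^2\le1\}$, with $p\ge0$ and $s>0$.
\end{description}
For $s=2\nu p$, the set $\Theta_s$ is the image of the unit ball by $(T^*T)^\nu$. Under {\bf SC}, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and $p$. If $b_j$ is merely of order $j^{-p}$, only these constants change.

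\subsection{Rates of convergence}

The minimax risk for a known operator $F$ is
\[
\Risk(F,\Theta)=\inf_{\hat x}\sup_{x_0\in\Theta}\E\|\hat x-x_0\|^2 .
\]
It is nondecreasing in $\eps$, since one can add noise to the data. We shall use the bound for hyperrectangles of \cite{DLM}: if $\vartheta_j+\varsigma_j\xi_j$ is observed for each $j$, then
\begin{equation}\label{rect}
\inf_{\hat\vartheta}\sup_{|\vartheta_j|\le\tau_j}\E\|\hat\vartheta-\vartheta\|^2\ge\frac13\sum_j\min(\tau_j^2,\varsigma_j^2).
\end{equation}
Under {\bf AF} the minimum of two terms will be replaced by a minimum of three. For $\tau,\sigma\ge0$ define
\[
h(\tau,\sigma)=\min\Big(\frac{\tau^2}{\delta},\frac{\tau\sigma}{\delta},\frac{\sigma^2}{\delta^2}\Big)
=\frac1\delta\min(\tau,\sigma)\min\Big(\tau,\frac\sigma\delta\Big),
\qquad H(x)=\sum_jh(|x_j|,\sigma_j).
\]
Under {\bf SC}, with $\beta=p+1/2$ and $\theta=s/(s+\beta)$, we also set
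\[
P(\delta)=\begin{cases}\delta^{-1}&\text{if }s<\beta,\\ \delta^{-1}\sqrt{\log(e/\delta)}&\text{if }s=\beta,\\ \delta^{-2\theta}&\text{if }s>\beta.\end{cases}
\]
This function is decreasing on $(0,1]$, and
\begin{equation}\label{Pb}
\max(\delta^{-1},\delta^{-2\theta})\le P(\delta)\le\delta^{-2}.
\end{equation}

\subsection{Comments on the assumptions}\label{comments}

Values of $c$ close to one arise as soon as the nonlinearity is strong. Consider the Hammerstein operator
\[
F(x)(t)=\int_0^t\varphi(x(v))\,dv
\]
on $L^2[0,1]$, with $0<a\le\varphi'\le1$. Then {\bf AF} holds with $T$ the integration operator, for which $p=1$, and with $\delta=a$. So $1/\delta$ plays the role of a condition number. More generally, if $f:X\to X$ is $a$-strongly monotone and $b$-Lipschitz, then $I-ab^{-2}f$ has Lipschitz constant at most $(1-a^2/b^2)^{1/2}$. Hence $Tf$ satisfies {\bf AF} after rescaling $T$.

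Our lower bounds concern the worst operator in a class, and a given operator may be easier. The least favourable operators are Fr\'echet differentiable, as required in \cite{LL}. As in that work, no modulus of continuity is imposed on the derivative.

\section{Minimax risk}\label{srisk}

\subsection{Nonlinear operators}

\begin{thm}\label{main}
Assume {\bf QC} and let $D=\sup_{x\in\Theta}\|x\|$. There is a universal constant $\kappa_0>0$ such that, for all $(b_j)$, all $\eps>0$ and all $0\le c<1$,
\[
\kappa_0\min\Big(D^2,\sup_\Theta H\Big)\le\sup_{F\in\mathcal F_c}\Risk(F,\Theta)\le2\min\Big(D^2,\sup_\Theta H\Big).
\]
The lower bound remains true if $F$ is required to be $C^\infty$.
\end{thm}

\begin{cor}\label{sob}
Under {\bf SC}, for all $\eps>0$ and $0\le c<1$,
\[
\sup_{F\in\mathcal F_c}\Risk(F,\Theta_s)\asymp\min\big(1,P(\delta)\eps^{2\theta}\big).
\]
\end{cor}

Indeed $D=1$, and for $\eps\le\delta$ the supremum of $H$ is computed in Lemma \ref{calc}. For $\eps>\delta$, both $H(\phi_1)$ and $P(\delta)\eps^{2\theta}$ are at least one.

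The upper bound in the theorem is obtained with filters. For a finitely supported sequence $\lambda_j\in[0,1]$ let $\Lambda=\mathrm{diag}(\lambda_j)$, and let $\hat x_\lambda$ be the unique solution of the contractive equation
\begin{equation}\label{filter}
\hat x_\lambda=\Lambda\big(Z+g(\hat x_\lambda)\big).
\end{equation}
By \eqref{seq}, the error satisfies
\begin{equation}\label{err}
\hat x_\lambda-x_0=\Lambda\big(g(\hat x_\lambda)-g(x_0)\big)+\Lambda\zeta-(I-\Lambda)x_0 .
\end{equation}

\begin{lem}\label{stab}
If $e=\Lambda d+\eta$ in $X$ and $\|d\|\le c\|e\|$, then
$\displaystyle\|e\|^2\le\sum_j\frac{\eta_j^2}{\delta(1-c\lambda_j)}$.
\end{lem}

\begin{proof}
The case $c=0$ is clear. Otherwise $e_j$ is the convex combination of $d_j/c$ and $\eta_j/(1-c\lambda_j)$ with weights $c\lambda_j$ and $1-c\lambda_j$. Thus $e_j^2\le d_j^2/c+\eta_j^2/(1-c\lambda_j)$. Sum over $j$ and use $\|d\|^2/c\le c\|e\|^2$.
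\end{proof}

The lower bound rests on the next proposition, in which a shift $u$ is hidden behind the coordinates of another vector $\tau$. The noise level on the coordinates of $u$ plays no role. From now on $\alpha\in(0,1/8]$ is the universal constant of Lemma \ref{code}.

\begin{pro}\label{hide}
Let $\delta\le\alpha$. Let $\tau,u\in X$ have finite and disjoint supports, and assume that $\ell=\|u\|$ satisfies $0<\ell^2\le\alpha^2H(\tau)/16$. Then there are a map $g:X\to X$ and a finite set $E$ such that:
\begin{enumerate}
\item $g$ is $C^\infty$ and $c$-Lipschitz, $\|g(x)\|\le3\ell$ for all $x$, and $g(x)=0$ if $\|x\|\ge11\ell$;
\item each point of $E$ has norm at most $3\ell$ and is of the form $x$ or $x+u$, with $|x_j|\le|\tau_j|/2$ for all $j$;
\item $\Risk(T(I-g),E)\ge\ell^2/32$.
\end{enumerate}
\end{pro}

\begin{proof}
The construction has four steps.

\smallskip\noindent$\bullet$ \emph{The set $E$.} For $j$ in the support of $\tau$ put
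\[
a_j=\kappa\min(|\tau_j|,\alpha\sigma_j/\delta),\qquad w_j=\kappa\alpha\min(|\tau_j|,\sigma_j).
\]
For $\kappa=1$ we have $\sum a_jw_j\ge\alpha^2\delta H(\tau)\ge16\delta\ell^2$. So we can choose $\kappa\in(0,1]$ such that $\sum a_jw_j=16\delta\ell^2$. Since $\delta\le\alpha$,
\begin{equation}\label{aw}
\delta a_j\le w_j\le\alpha a_j\le a_j/4,\qquad w_j\le\alpha\sigma_j .
\end{equation}
Apply Lemma \ref{code} with $v_j=a_jw_j$ and $m_j=w_j/\sigma_j$. It gives two laws $\pi_0,\pi_1$ on sign vectors, with disjoint supports $C_0,C_1$. For $i\in\{0,1\}$ and $t\in C_i$ set
\[
x^t=\frac12\sum_jt_ja_j\phi_j+iu,\qquad z^t=\sum_jt_jw_j\phi_j,
\]
and let $E$ be the set of the $x^t$. By \eqref{aw}, $\sum a_j^2\le16\ell^2$, and both $x^t$ and $x^t-z^t$ have norm at most $3\ell$. This proves (2).

\smallskip\noindent$\bullet$ \emph{The map $x^t\mapsto x^t-z^t$ is $c$-Lipschitz.} For $t,t'\in C_0\cup C_1$ write
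\[
\Delta x=x^t-x^{t'},\qquad \Delta z=z^t-z^{t'},\qquad V=\sum_{j:\,t_j\ne t'_j}a_jw_j .
\]
As $u$ is orthogonal to $\Delta z$, we have $\ip{\Delta x}{\Delta z}=2V$. By \eqref{aw}, $\|\Delta z\|^2\le V$. If $t$ and $t'$ lie in the same set $C_i$, then $\delta\|\Delta x\|^2\le V$. If they do not, Lemma \ref{code} gives $V\ge2\delta\ell^2$, so that $\delta\|\Delta x\|^2\le V+\delta\ell^2\le3V/2$. In both cases
\[
\|\Delta x-\Delta z\|^2\le\|\Delta x\|^2-3V\le(1-2\delta)\|\Delta x\|^2\le c^2\|\Delta x\|^2 .
\]

\smallskip\noindent$\bullet$ \emph{Extension.} Take $N$ such that $\tau,u\in X_N$. In the Euclidean space $X_N\times\mathbb R$, assign the value $x^t-z^t$ to the point $(x^t,0)$, and the value $0$ to every point of norm at least $9\ell$. The two sets of points are at distance at least $6\ell$ and $c\ge1/2$, so this assignment is $c$-Lipschitz. Extend it to a $c$-Lipschitz map from $X_N\times\mathbb R$ to $X_N$, and project its values onto the ball of radius $3\ell$. Then convolve with a smooth probability density supported in the ball of radius $\eta\le\ell$, and call the result $\bar g$. Define
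\[
g(x)=\bar g\Big(\Pi_Nx,\ \sqrt{\ell^2+\|x-\Pi_Nx\|^2}-\ell\Big).
\]
The argument of $\bar g$ is a smooth and $1$-Lipschitz function of $x$, whose norm is at least $\|x\|-\ell$. Hence (1) holds. Moreover $x^t-g(x^t)$ lies in $X_N$, within distance $\eta$ of $z^t$.

\smallskip\noindent$\bullet$ \emph{Testing.} Let $Q_i$ be the law of $Z$ when $x_0=x^t$ and $t$ has law $\pi_i$. If the mean of $Z$ were exactly $z^t$, the total variation distance between $Q_0$ and $Q_1$ would be at most $1/2$, by Lemma \ref{code}. It is therefore at most $3/4$ for $\eta$ small enough, and every test between $Q_0$ and $Q_1$ has average error probability at least $1/8$. Now $\ip{x^t}{u/\ell}=i\ell$ for $t\in C_i$. Given an estimator $\hat x$, consider the test which compares $\ip{\hat x}{u/\ell}$ with $\ell/2$. Whenever it errs, $\|\hat x-x_0\|^2\ge\ell^2/4$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
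$\bullet$ \emph{Upper bound.} The estimator $0$ has risk at most $D^2$. By \eqref{err} and Lemma \ref{stab},
\begin{equation}\label{Q}
\E\|\hat x_\lambda-x_0\|^2\le Q(\lambda,x_0),\qquad
Q(\lambda,x)=\sum_j\frac{\lambda_j^2\sigma_j^2+(1-\lambda_j)^2x_j^2}{\delta(1-c\lambda_j)} .
\end{equation}
The $j$-th term equals $x_j^2/\delta$ for $\lambda_j=0$ and $\sigma_j^2/\delta^2$ for $\lambda_j=1$. For $\lambda_j=|x_j|/(|x_j|+\sigma_j)$ it is at most $2|x_j|\sigma_j/\delta$, because $1-c\lambda_j\ge1-\lambda_j$. So its minimum is at most $2h(|x_j|,\sigma_j)$.

Let $\lambda$ range over $[0,1]^N$, with $\lambda_j=0$ for $j>N$. The function $Q$ is continuous and convex in $\lambda$, since the square of an affine function divided by a positive affine function is convex. It is continuous and affine in $(x_j^2)_j$, which ranges over a compact convex subset of $\ell^1$. By the minimax theorem,
\[
\min_\lambda\max_{x\in\Theta}Q(\lambda,x)=\max_{x\in\Theta}\min_\lambda Q(\lambda,x)\le2\sup_\Theta H+\frac1\delta\sup_{x\in\Theta}\|x-\Pi_Nx\|^2 .
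\]
The last term tends to zero as $N\to\infty$, by compactness.

\smallskip\noindent$\bullet$ \emph{Lower bound.} For $g=cI$, inequality \eqref{rect} gives
\begin{equation}\label{scalar}
\Risk(\delta T,\Theta)\ge\frac13\sum_j\min(x_j^2,\sigma_j^2/\delta^2)\qquad\text{for all }x\in\Theta .
\end{equation}
The right hand side is at least $\delta H(x)/3$, which settles the case $\delta>\alpha$.

Let $\delta\le\alpha$. Take nonzero, finitely supported $x,x'\in\Theta$ and set $B=\min(H(x),\|x'\|^2)$. Such vectors approach the suprema of $H$ and of the norm, so it is enough to find an operator whose risk is at least $\kappa_0B$. Define two probability measures on the indices by
\[
\omega_j=h(|x_j|,\sigma_j)/H(x),\qquad \omega'_j=(x'_j)^2/\|x'\|^2 .
\]
We have $\min((x'_j)^2,\sigma_j^2/\delta^2)\ge B\min(\omega'_j,\omega_j)\ge B\omega_j\omega'_j$. If $\sum\omega_j\omega'_j\ge1/2$, then \eqref{scalar}, applied to $x'$, gives a risk of at least $B/6$.

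Otherwise, put each index in a set $J$ independently with probability $1/2$. The expectation of $\omega(J)\omega'(J^c)$ is $(1-\sum\omega_j\omega'_j)/4\ge1/8$. So there is a set $J$ for which both factors are at least $1/8$. Let $\tau$ be the restriction of $x$ to $J$ and $u'$ the restriction of $x'$ to $J^c$. Both belong to $\Theta$, and $H(\tau)\ge B/8$, $\|u'\|^2\ge B/8$. Let $u$ be the positive multiple of $u'$ with $\|u\|^2=\alpha^2B/128$. Then $2u\in\Theta$ and Proposition \ref{hide} applies. By convexity $E\subset\Theta$, so the risk is at least $\alpha^2B/4096$.
\end{proof}

\subsection{Linear operators}

The next theorem shows that the nonlinearity in Proposition \ref{hide} cannot be dispensed with.

\begin{thm}\label{lin}
Under {\bf SC}, for all $\eps>0$ and $0\le c<1$,
\[
\sup_{F\in\mathcal L_c}\Risk(F,\Theta_s)\asymp\min\Big(1,\ \delta^{-\max(2s,s+p)/(s+\beta)}\eps^{2\theta}\Big).
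\]
Consequently the ratio of the worst risks over $\mathcal F_c$ and over $\mathcal L_c$ is bounded in $(c,\eps)$ if and only if $s>p+1/2$.
\end{thm}

\begin{rem}
Let $s<p+1/2$ and $\delta=\eps^{2\theta}$. Then the risk tends to zero as a power of $\eps$, uniformly over $\mathcal L_c$, while it stays of order one for some smooth operators of $\mathcal F_c$. The derivatives of these operators all belong to $\mathcal L_c$. So their difficulty is not seen by linearizing at any point.
\end{rem}

\begin{proof}
Set $\tilde\eps^2=\eps^2\delta^{-\max(2,1+p/s)}$ and $k=\tilde\eps^{-1/(s+\beta)}$, so that $\tilde\eps^2k^{2\beta}=k^{-2s}=\tilde\eps^{2\theta}$. We must show that the worst risk is of order $\min(1,k^{-2s})$. The last assertion then follows from Corollary \ref{sob}.

\smallskip\noindent$\bullet$ \emph{Upper bound.} Let $g=G$ be linear. Put $m=k\delta^{-1/(2s)}$ and $\lambda_j=(1-(j/m)^{2s})_+$, and consider the estimator $\Pi_k\hat x_\lambda$. With $A=(I-\Lambda G)^{-1}$, equation \eqref{err} reads
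\[
\hat x_\lambda-x_0=A\Lambda\zeta-A(I-\Lambda)x_0 ,
\]
and Lemma \ref{stab} gives
\[
\|A\eta\|^2\le\sum_j\frac{\eta_j^2}{\delta\max(\delta,1-\lambda_j)}\qquad\text{for all }\eta\in X.
\]
Hence $\|A(I-\Lambda)x_0\|^2\le\delta^{-1}\sum_j(1-\lambda_j)x_{0,j}^2\le m^{-2s}/\delta=k^{-2s}$. The linear map $\xi\mapsto A\Lambda\zeta$ has squared operator norm at most
\[
\max_{j\le m}\frac{\eps^2j^{2p}}{\delta^2\max(1,(j/k)^{2s})}\le\frac{\eps^2k^{2p}}{\delta^2}\max\big(1,(m/k)^{2p-2s}\big)=\tilde\eps^2k^{2p}.
\]
After composition with $\Pi_k$ its rank is at most $k$, so $\E\|\Pi_kA\Lambda\zeta\|^2\le\tilde\eps^2k^{2p+1}=k^{-2s}$. This is where linearity is needed. Finally $\|x_0-\Pi_kx_0\|^2\le k^{-2s}$. The risk is thus at most $3k^{-2s}$, and that of the estimator $0$ is at most one.

\smallskip\noindent$\bullet$ \emph{Lower bound.} Let $K=\lceil k\rceil$. If $s\ge p$, take $G=cI$ and $u_i=\phi_{K+i}$ for $1\le i\le K$. If $s<p$, take $M=\lceil K\delta^{-1/(2s)}\rceil$ and
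\[
u_i=c\phi_i+\sqrt{1-c^2}\,\phi_{M+i},\qquad G=c\sum_{i\le K}\ip{u_i}{\cdot}\,\phi_i ,
\]
so that $\|G\|=c$ and $(I-G)u_i=\sqrt{1-c^2}\,\phi_{M+i}$. In both cases the $u_i$ are orthonormal. Using $1-c^2\le2\delta$, we see that $x=\sum\vartheta_iu_i$ satisfies $\sum j^{2s}x_j^2\lesssim K^{2s}\sum\vartheta_i^2$. So $\Theta_s$ contains a cube in $\vartheta$ with side of order $K^{-s-1/2}$. On this cube the data amount to observing each $\vartheta_i$ with independent noise of variance at least $\tilde\eps^2K^{2p}/2$. By \eqref{rect} the risk is
\[
\gtrsim\min(K^{-2s},\tilde\eps^2K^{2\beta})=K^{-2s}\asymp\min(1,k^{-2s}).\qedhere
\]
\end{proof}

\subsection{Ordered selection}

Let $\hat x_m$, $m=0,1,\dots$, be the estimator \eqref{filter} with $\Lambda=\Pi_m$. It minimizes $\|\Pi_{Y_m}(y-F(x))\|$ over $X_m$, where $Y_m=\mathrm{span}\{\psi_j:j\le m\}$. For this choice of subspaces, these are the projection estimators among which the ordered selection of \cite{LL} chooses. Since $1+\theta>\max(1,2\theta)$, the next result says that no selection rule gives them the optimal dependence on $c$.

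\begin{thm}\label{proj}
Under {\bf SC}, for all $\eps>0$ and $0\le c<1$,
\[
\sup_{F\in\mathcal F_c}\ \sup_{x_0\in\Theta_s}\E\inf_m\|\hat x_m-x_0\|^2\asymp\min\big(1,\delta^{-1-\theta}\eps^{2\theta}\big).
\]
The upper bound is attained by a deterministic $m$, and the lower bound by a linear $F$.
\end{thm}

\begin{proof}
Let $k=(\sqrt\delta/\eps)^{1/(s+\beta)}$, so that $\eps^2k^{2\beta}/\delta^2=k^{-2s}/\delta=\delta^{-1-\theta}\eps^{2\theta}$. By \eqref{Q} the risk of $\hat x_m$ is at most $\eps^2m^{2\beta}/\delta^2+(m+1)^{-2s}/\delta$. Taking $m=\lfloor k\rfloor$, or else $\hat x_0=0$, gives the upper bound.

For the lower bound let $M=\lceil k\rceil+2$, $u=c\phi_1+\sqrt{1-c^2}\,\phi_M$ and
\[
g(x)=c\ip{u}{x}\phi_1+c\sum_{1<j<M}x_j\phi_j,\qquad x_0=\vartheta u,\qquad\vartheta=(1+2\delta M^{2s})^{-1/2}.
\]
Then $g$ has norm $c$, $x_0\in\Theta_s$, $\vartheta^2\asymp\min(1,k^{-2s}/\delta)$, and $Z_j=\zeta_j$ for $j<M$. If $1\le m<M$, then $\ip{\hat x_m}{u}=c\zeta_1/(1-c^2)$. So on the event $\{\zeta_1\le0\}$ we have $\|\hat x_m-x_0\|\ge\vartheta$ for all $m<M$. If $m\ge M$, then
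\[
\|\hat x_m-x_0\|^2\ge U:=\delta^{-2}\sum_{1<j<M}\zeta_j^2,\qquad \E U\asymp\eps^2M^{2\beta}/\delta^2\ge k^{-2s}/\delta .
\]
Since $\E U^2\le3(\E U)^2$, the Paley--Zygmund inequality gives $U\ge\E U/2$ with probability at least $1/12$. This event is independent of $\zeta_1$. Hence with probability at least $1/24$ all the squared errors are at least $\min(\vartheta^2,\E U/2)$.
\end{proof}

\begin{rem}
The lower bound persists if, as in \cite{LL}, the minimization is restricted to a ball, say of radius $\rho\ge2$. In the example the criterion is a strictly convex quadratic on $X_m$. The restricted minimizer is therefore $\hat x_m$ or a point of norm $\rho$, whose error is at least one.
\end{rem}

\section{Regularization}\label{sreg}

\subsection{An adaptive estimator}

In this section we assume {\bf SC}. The filters used above depend on $c$ and on $\Theta$, and we now remove this dependence. For $l\ge0$ let $I_l=\{j:2^l\le j<2^{l+1}\}$, and write $x_{(l)}$ for the restriction of a sequence $x$ to $I_l$. Set
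\begin{equation}\label{Hbar}
\mu_l=2\Big(\sum_{j\in I_l}\sigma_j^2\Big)^{1/2}\asymp\eps2^{l\beta},\qquad \bar H(x)=\sum_lh\big(\|x_{(l)}\|,\mu_l\big).
\end{equation}
The proximal map of the penalty $\mathrm{pen}(x)=\sum_l\mu_l\|x_{(l)}\|$ is block soft thresholding,
\[
(Sv)_{(l)}=\big(1-\mu_l/\|v_{(l)}\|\big)_+v_{(l)} .
\]
It is defined on all sequences, and $\|Sv-Sv'\|\le\|v-v'\|$. Our estimator is the solution of
\begin{equation}\label{est}
\hat x=S\big(Z+g(\hat x)\big).
\end{equation}

\begin{thm}\label{adapt}
Under {\bf AF}, equation \eqref{est} has almost surely a unique solution in $X$, which is the limit of the fixed point iteration. For every $x_0\in X$,
\[
\E\|\hat x-x_0\|^2\le32\bar H(x_0)+C(p)\,\eps^2/\delta^2 .
\]
In particular, the projection of $\hat x$ onto the unit ball has risk $\lesssim\min(1,P(\delta)\eps^{2\theta})$ over $\Theta_s$, for all $s>0$, $\eps>0$ and $0\le c<1$.
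\end{thm}

\begin{proof}
$\bullet$ \emph{Control of the noise.} The variable $\|\zeta_{(l)}\|$ has mean at most $\mu_l/2$. It is a Lipschitz function of $\xi$ with constant $\bar\sigma_l=\eps2^{(l+1)p}$. By Gaussian concentration it exceeds $\mu_l+v$ with probability at most $\exp(-(\mu_l^2/4+v^2)/(2\bar\sigma_l^2))$, for $v\ge0$. Integrating,
\[
\E\|S\zeta\|^2=\sum_l\E\big(\|\zeta_{(l)}\|-\mu_l\big)_+^2\le\sum_l2\bar\sigma_l^2\exp(-2^{l-1-2p})\le\tfrac12C(p)\eps^2 .
\]
So $S\zeta\in X$ almost surely. Then $x\mapsto S(\zeta+x_0+g(x)-g(x_0))$ maps $X$ into itself and is a contraction, which gives $\hat x$. Let $\tilde x$ be the fixed point obtained when $\zeta$ is replaced by $\zeta'=\zeta-S\zeta$. We have $\|\zeta'_{(l)}\|\le\mu_l$ for all $l$, and $\|\hat x-\tilde x\|\le\|S\zeta\|+\|g(\hat x)-g(\tilde x)\|$. Hence
\begin{equation}\label{b1}
\|\hat x-\tilde x\|\le\|S\zeta\|/\delta .
\end{equation}

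\smallskip\noindent$\bullet$ \emph{Error bound.} Put $e=\tilde x-x_0$ and $w=e-(g(\tilde x)-g(x_0))$. The equation for $\tilde x$ reads $\tilde x=S(\tilde x+\zeta'-w)$. By the definition of $S$,
\[
\|(\zeta'-w)_{(l)}\|\le\mu_l,\qquad\ip{\tilde x_{(l)}}{(\zeta'-w)_{(l)}}=\mu_l\|\tilde x_{(l)}\| .
\]
It follows that $\|w_{(l)}\|\le2\mu_l$ and $\ip{\tilde x_{(l)}}{w_{(l)}}\le0$. Writing $\tau_l=\|(x_0)_{(l)}\|$, we get $\ip{e_{(l)}}{w_{(l)}}\le\tau_l\|w_{(l)}\|$. On the other hand $\|e-w\|^2\le c^2\|e\|^2\le(1-\delta)\|e\|^2$, so that
\[
\frac\delta2\|e\|^2\le\sum_lA_l,\qquad A_l=2\ip{e_{(l)}}{w_{(l)}}-\|w_{(l)}\|^2-\frac\delta2\|e_{(l)}\|^2 .
\]
Each $A_l$ can be bounded in three ways:
\[
A_l\le2\tau_l\|w_{(l)}\|-\|w_{(l)}\|^2\le\tau_l^2,\qquad A_l\le4\tau_l\mu_l,\qquad A_l\le\frac2\delta\|w_{(l)}\|^2\le\frac{8\mu_l^2}\delta .
\]
Thus $A_l\le8\delta h(\tau_l,\mu_l)$ and
\begin{equation}\label{b2}
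\|\tilde x-x_0\|^2\le16\bar H(x_0).
\end{equation}
The oracle inequality follows from \eqref{b1} and \eqref{b2}.

If $\eps\le\delta$, then $\eps^2/\delta^2\le(\eps/\delta)^{2\theta}\le P(\delta)\eps^{2\theta}$, and Lemma \ref{calc} bounds $\bar H$. If $\eps>\delta$, then $P(\delta)\eps^{2\theta}\ge1$. Projection onto the unit ball does not increase the error and makes it at most $2$, which gives the last assertion.
\end{proof}

\subsection{Fixed operators and the limiting case}

Two questions remain. The least favourable operator of Section \ref{srisk} depends on $\eps$, and one may wonder whether a fixed operator can be as hard. Also, {\bf AF} excludes operators which degenerate at small scales. We answer both under the following condition, where $0<\delta\le1/2$ and $\gamma\ge0$.
\begin{description}
\item[AD degenerate range invariance]$ $\\
$F=T(I-g)$, where $\|g(x)-g(x')\|\le\big(1-\delta\min(1,\|x-x'\|)^\gamma\big)\|x-x'\|$ for all $x\neq x'$.
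\end{description}
For $\gamma=0$ this is {\bf AF}. For $\gamma>0$ the best constant in \eqref{range} may be $c=1$. The function $r\mapsto r^2/P(\delta r^\gamma)$ is continuous and increasing on $(0,1]$ and tends to zero at the origin. So for small $\eps$ there is a unique $r_\eps\in(0,1]$ such that
\begin{equation}\label{rate}
r_\eps^2=P(\delta r_\eps^\gamma)\,\eps^{2\theta}.
\end{equation}

\begin{thm}\label{fixed}
There is $\eps_0=\eps_0(s,p,\delta,\gamma)>0$ with the following properties.
\begin{enumerate}
\item For every $F$ satisfying {\bf AD}, the estimator \eqref{est} is well defined, and for $\eps\le\eps_0$ its risk over $\Theta_s$ is $\lesssim r_\eps^2$.
\item There is one operator $F$ satisfying {\bf AD}, Fr\'echet differentiable on $X$ with $F'(0)=T$, such that $\Risk(F,\Theta_s)\gtrsim r_\eps^2$ for all $\eps\le\eps_0$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\gamma=0$, a single operator pays the full price $P(\delta)$ at all small noise levels. For $\gamma>0$, the transition at $s=p+1/2$ appears in the exponent of $\eps$:
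\[
r_\eps^2=(\eps^{2\theta}/\delta)^{2/(2+\gamma)}\quad\text{if }s<\beta,\qquad
r_\eps^2=(\eps/\delta)^{2\theta/(1+\gamma\theta)}\quad\text{if }s>\beta .
\]
Part (1) applies for instance to the Hammerstein operator of Section \ref{comments} with $\varphi(v)=v-\arctan v$, which is flat at the origin. Indeed $|\arctan v-\arctan v'|\le2\arctan(|v-v'|/2)$, and $v\mapsto(\arctan\sqrt v)^2$ is concave. Jensen's inequality gives $\|g(x)-g(x')\|\le2\arctan(\|x-x'\|/2)$, so {\bf AD} holds with $\gamma=2$ and $\delta=1/15$.
\end{rem}

\begin{proof}
By \eqref{Pb} and \eqref{rate},
\begin{equation}\label{small}
\eps\le\delta r_\eps^\gamma\qquad\text{and}\qquad r_\eps^{2+2\gamma}\le\delta^{-2}\eps^{2\theta}.
\end{equation}

\smallskip\noindent$\bullet$ \emph{Upper bound.} We use the theorem of Rakotch \cite{Rak}: if a self-map $\Phi$ of a complete metric space satisfies $d(\Phi x,\Phi x')\le q(d(x,x'))\,d(x,x')$ with $q:(0,\infty)\to[0,1)$ nonincreasing, then it has a unique fixed point, to which its iterates converge. This defines $\hat x$ and $\tilde x$ as before.

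Let $\delta'=\delta r_\eps^\gamma$. The proof of \eqref{b1} uses the Lipschitz bound only for the pair $(\hat x,\tilde x)$, and that of \eqref{b2} only for the pair $(\tilde x,x_0)$. Each pair is either at distance at most $r_\eps$, or satisfies the Lipschitz bound with constant $1-\delta'$. Therefore, with $\bar H$ computed for $\delta'$,
\[
\E\|\hat x-x_0\|^2\le4r_\eps^2+32\bar H(x_0)+C(p)(\eps/\delta')^2 .
\]
As $\eps\le\delta'$, the last two terms are $\lesssim P(\delta')\eps^{2\theta}=r_\eps^2$ on $\Theta_s$.

\smallskip\noindent$\bullet$ \emph{Construction of $F$.} If $\gamma=0$ and $\delta>\alpha$, take $F=T$ and use Corollary \ref{sob} with $c=0$. Otherwise set $\eps_n=2^{-n}$, $r_n=r_{\eps_n}$ and $\delta_n=\delta r_n^\gamma$. By \eqref{small}, $r_n$ decreases to zero exponentially fast, and $\eps_n\le\delta_n\le\alpha$ for large $n$. For the parameters $(\eps_n,\delta_n)$, Lemma \ref{calc} gives $\tau^n\in\Theta_s$ with $\tau^n_1=0$ and $H(\tau^n)\gtrsim r_n^2$. So Proposition \ref{hide} applies with $u=\ell_n\phi_1$ and $\ell_n=\kappa r_n$, for some $\kappa=\kappa(s,p)\in(0,1/12]$. Let $g_n$ and $E_n$ be the map and the set it provides, and define
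\[
g(x)=\sum_{n\ge n_1}g_n(x-\phi_1/n).
\]
The $n$-th term vanishes outside the closed ball $B_n$ of center $\phi_1/n$ and radius $11\ell_n$. We choose $n_1$ so large that, for distinct $n,n'\ge n_1$,
\[
0\notin B_n,\qquad 1/n+\ell_n\le1/2,\qquad \mathrm{dist}(B_n,B_{n'})\ge6(\ell_n+\ell_{n'}).
\]
Away from the origin the sum is locally finite, so $g$ is smooth there. On $B_n$ we have $\|g(x)\|/\|x\|\le3\ell_n/(1/n-11\ell_n)$, which tends to zero. Hence $g$ is differentiable at the origin and $g'(0)=0$.

Let us check {\bf AD}. If $x\in B_n$ and $x'\in B_{n'}$ with $n\ne n'$, then
\[
\|g(x)-g(x')\|\le3(\ell_n+\ell_{n'})\le\|x-x'\|/2 ,
\]
which is enough because $\delta\le1/2$. In all other cases at most one term $g_n$ is involved, and
\[
\|g(x)-g(x')\|\le\min\big((1-\delta_n)\|x-x'\|,\,6\ell_n\big).
\]
The first bound is enough if $\|x-x'\|\le r_n$. The second is enough otherwise, since $6\ell_n\le r_n/2$.

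\smallskip\noindent$\bullet$ \emph{Lower bound.} The set $\phi_1/n+E_n$ lies in $B_n$. It also lies in $\Theta_s$, because its points satisfy $(\sum j^{2s}x_j^2)^{1/2}\le1/n+\ell_n+1/2$. On this set, $Z-\phi_1/n$ is the observation of Proposition \ref{hide}. Thus $\mathcal R_{\eps_n}(F,\Theta_s)\ge\kappa^2r_n^2/32$. For $\eps_n\le\eps\le2\eps_n$ the risk is at least as large, while $r_\eps\ge r_n$ and \eqref{rate} give $r_\eps^2\le P(\delta_n)(2\eps_n)^{2\theta}\le4r_n^2$.
\end{proof}

\section{Appendix}\label{sapp}

The first lemma provides two codes which are far apart for a weighted Hamming distance, but which cannot be told apart in noise. Its constants depend neither on the weights nor on the dimension.

\begin{lem}\label{code}
There is a universal $\alpha\in(0,1/8]$ with the following property. For any $v_1,\dots,v_N\ge0$ and $m_1,\dots,m_N\in[0,\alpha]$, there are probability measures $\pi_0,\pi_1$ on $\{-1,1\}^N$, with supports $C_0,C_1$, such that
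\begin{enumerate}
\item $\sum_{j:\,t_j\ne t'_j}v_j\ge\frac18\sum_jv_j$ for all $t\in C_0$ and $t'\in C_1$;
\item the laws of $(t_jm_j+\xi_j)_{j\le N}$ for $t\sim\pi_0$ and for $t\sim\pi_1$ are at total variation distance at most $1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider first a block of $n\ge34$ coordinates, on which $m_j\le1/8$. Let $M=\lceil e^{n/32}\rceil$ and draw two lists $t^1,\dots,t^M$ and $\tilde t^1,\dots,\tilde t^M$ of independent uniform sign vectors. By Hoeffding's inequality, the probability that some $t^i$ and some $\tilde t^{k}$ differ in fewer than $n/4$ places is at most $M^2e^{-n/8}\le4e^{-n/16}<1/2$.

Let $f_t$ be the density of $(t_jm_j+\xi_j)_j$ with respect to the standard Gaussian measure on the block. In $L^2$ of this measure, $\|f_t\|_2^2=\exp(\sum m_j^2)\le e^{n/64}$. The function $U=M^{-1}\sum_i(f_{t^i}-f_{\tilde t^i})$ is an average of independent centered terms, so
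\[
\E\|U\|_2^2\le2e^{n/64}/M\le2e^{-n/64}.
\]
The total variation distance between the two mixtures is $\|U\|_1/2\le\|U\|_2/2$. By Markov's inequality it is at most $2e^{-n/128}$ with probability at least $1/2$. Hence there are two lists which satisfy this bound and are at Hamming distance at least $n/4$ from each other.

Now fix $n_0\ge34$ such that $\sum_{l\ge0}2\exp(-2^ln_0/128)\le1/4$, and set $\alpha=1/(4\sqrt{n_0})$. Order the coordinates so that $v_j$ is nonincreasing. By adding coordinates with $v_j=m_j=0$, to be discarded at the end, we may assume $N=2^Ln_0$ with $L\ge1$. Let $J_0=\{1,\dots,n_0\}$ and $J_l=\{j:2^{l-1}n_0<j\le2^ln_0\}$ for $1\le l\le L$. Under $\pi_i$ the blocks are independent. On $J_0$ all signs equal $(-1)^i$. On $J_l$, $l\ge1$, the vector is drawn uniformly from the first list of this block if $i=0$, and from the second if $i=1$.

The total variation distance on $J_0$ is at most $(\sum_{J_0}m_j^2)^{1/2}\le1/4$. The distances on the other blocks add up to at most $1/4$. This proves (2). For (1), write $v(J)=\sum_{j\in J}v_j$. The block $J_0$ contributes $v(J_0)\ge v(J_0\cup J_1)/2$. For $1\le l<L$, the block $J_l$ contributes at least $\frac14|J_l|\min_{J_l}v_j\ge v(J_{l+1})/8$. Summing gives (1).
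\end{proof}

The second lemma evaluates $H$ and the function $\bar H$ of \eqref{Hbar} on $\Theta_s$.

\begin{lem}\label{calc}
Assume {\bf SC} and $\eps\le\delta$. Then $H(x)\le\bar H(x)\lesssim P(\delta)\eps^{2\theta}$ for all $x\in\Theta_s$. Moreover there is a finitely supported $\tau\in\Theta_s$ with $\tau_1=0$ and $H(\tau)\gtrsim P(\delta)\eps^{2\theta}$.
\end{lem}

\begin{proof}
A sum of minima is at most the minimum of the sums, so $H\le\bar H$ by the Cauchy--Schwarz inequality on each block. Set
\[
k=(\delta/\eps)^{1/(s+\beta)}\ge1,\qquad m=\eps^{-1/(s+\beta)}\ge k,\qquad L=\{l:2k\le2^l\le4m\}.
\]
The set $L$ is not empty, does not contain $0$, and $|L|\asymp\log(e/\delta)$. Let
\[
A=\frac\eps\delta\Big(\sum_{l\in L}4^{l(\beta-s)}\Big)^{1/2}.
\]
According as $s<\beta$, $s=\beta$ or $s>\beta$, this is of order $\eps m^{\beta-s}/\delta$, $\eps\sqrt{|L|}/\delta$ or $\eps k^{\beta-s}/\delta$. In all three cases $A\asymp P(\delta)\eps^{2\theta}$.

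Let $x\in\Theta_s$ and $\varrho_l=2^{ls}\|x_{(l)}\|$, so that $\sum\varrho_l^2\le1$. We bound $h$ by its third term on the blocks below $L$, by its second term on $L$, and by its first term above $L$. This gives
\[
\bar H(x)\lesssim\frac{\eps^2k^{2\beta}}{\delta^2}+\frac\eps\delta\sum_{l\in L}\varrho_l2^{l(\beta-s)}+\frac{m^{-2s}}\delta
\le\Big(\frac\eps\delta\Big)^{2\theta}+A+\frac{\eps^{2\theta}}\delta ,
\]
and the upper bound follows from \eqref{Pb}.

For the lower bound, let $L'$ consist of the largest element of $L$ if $s<\beta$, of the smallest one if $s>\beta$, and of the $\lceil|L|/2\rceil$ smallest ones if $s=\beta$. Put
\[
\tau_j=2^{-s}|L'|^{-1/2}\,2^{-l(s+1/2)}\qquad\text{for }j\in I_l,\ l\in L',
\]
and $\tau_j=0$ elsewhere. Then $\tau\in\Theta_s$ and $\tau_1=0$. On the support of $\tau$,
\[
\tau_j/\sigma_j\asymp|L'|^{-1/2}(m/2^l)^{s+\beta}\le1/\delta .
\]
This ratio is also $\gtrsim1$. For $s\ne\beta$ this is clear. For $s=\beta$ we have $2^l\lesssim\sqrt{km}$ on $L'$, so the ratio is $\gtrsim(\delta\log(e/\delta))^{-1/2}\ge1$. Hence $h(\tau_j,\sigma_j)\asymp\tau_j\sigma_j/\delta$, and
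\[
H(\tau)\asymp\frac\eps\delta\,|L'|^{-1/2}\sum_{l\in L'}2^{l(\beta-s)}\asymp A.\qedhere
\]
\end{proof}

\end{document}
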